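\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\Cs}{C^{\tt s}}
\newcommand{\Cw}{C^{\tt w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{The Strong Capacity of Binary Adversarial Channels\\ with One Bit of Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender with private randomness transmits $n$ bits to a receiver with whom she shares no secret. A jammer may flip $pn$ of the bits, but must decide on each one knowing only the bits before it. We determine the \emph{strong} capacity of this channel, the best rate attainable with exponentially small error, for every $p$. It equals the capacity $C_0(p)$ against a jammer who also sees the current bit. In this sense one bit of delay costs the jammer nothing, in contrast to the case of erasures.

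The \emph{weak} capacity, for which the error need only vanish, behaves differently. It is strictly larger than $C_0(p)$ for every $p\in(p_0,1/4]$, where $p_0\approx0.0804$. For each such $p$ there is an interval of rates above $C_0(p)$ on which the optimal error probability is $(\log n)^{-\Theta(1)}$. Finally, for every fixed delay of $\Delta\ge1$ bits, the strong capacity is positive if and only if $p<\frac12-\frac1{4\Delta}$.
\end{abstract}

\section{Introduction}

Alice has a message for Bob and a binary channel on which to send it. The channel is operated by Calvin, who knows the code and may flip $pn$ of the $n$ transmitted bits. How much Alice can convey depends on what Calvin has seen at the moment he acts.

Langberg, Jaggi and Dey \cite{LJD} studied the \emph{causal} adversary, who acts on bit $i$ after seeing bits $1,\dots,i$, and proved the upper bound $\min\{1-H(p),(1-4p)^+\}$. They kept two notions of capacity apart. The \emph{weak} capacity asks that the error probability tend to zero, and the \emph{strong} capacity asks that it do so exponentially fast. They closed by asking what happens when Calvin's view is delayed by a fixed fraction of the block.

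For randomized encoders, both of these regimes are now understood. A delay linear in $n$ restores the Shannon capacity $1-H(p)$ \cite{DJLS10}. With no delay, the capacity is \cite{DJLS13,CJL}
\[
C_0(p)=\begin{cases}
1-H(p), & p\le p_0,\\
(\frac14-p)\log\frac{1-p_0}{p_0}, & p_0\le p\le\frac14,\\
0,& p\ge\frac14,
\end{cases}
\]
where $p_0\approx0.0804$ is the root of $p(1-p)^3=1/16$ in $(0,1/4)$. For that channel the weak and strong capacities coincide.

The first case between the two regimes is a delay of one bit: Calvin sees the entire past, but not the bit he is jamming. For erasures this one bit raises the capacity from $1-2p$ to the Shannon value $1-p$ \cite{DJLS16}. For bit flips it invalidates the attacks of \cite{LJD,DJLS13}, which compare Alice's current bit with that of a decoy codeword.

We show that for bit flips the value of one bit of delay depends on which capacity is meant. The strong capacity is exactly $C_0(p)$. The weak capacity is strictly larger for all $p\in(p_0,1/4]$. The additional rates come with extremely poor reliability: at any rate above $C_0(p)$, every code has error probability at least a negative power of $\log n$. Our codes show that this is the true order of decay on an interval of rates. On a discrete memoryless channel, by comparison, every rate below capacity admits exponentially small error.

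\section{Model}

Bits are written as $\pm1$. We put $[k]=\{1,\dots,k\}$ and $X^i=(X_1,\dots,X_i)$. The logarithm $\log$, the binary entropy $H$ and the mutual information $I$ are in base two. Throughout, $0<p\le1/2$ and the integer $\Delta\ge1$ are fixed.

\noindent{\bf Alice:} A code of rate $R$ has $\lceil2^{Rn}\rceil$ messages. Given the message $U$, Alice draws a codeword $X\in\{\pm1\}^n$ from a distribution specified by the code. Her coins are private.

\noindent{\bf Calvin/Channel:} The output is $Y_i=E_iX_i$, where Calvin chooses the \emph{multiplier} $E_i\in\{\pm1\}$. He knows the code and obeys two constraints.

\noindent\emph{Delay constraint:} $E_i$ is a function of $X^{i-\Delta}$ and of Calvin's private coins.

\noindent\emph{Power constraint:} at most $pn$ multipliers equal $-1$.

\noindent{\bf Bob:} The decoder is a possibly randomized map from $Y$ to a message.

\noindent{\bf Code parameters:} The error probability of a code is the maximum, over Calvin's strategies, of the probability that Bob misdecodes a uniformly random message. Let $P_\Delta(n,R,p)$ be its infimum over all codes of length $n$ and rate $R$. The \emph{weak capacity} $\Cw_\Delta(p)$ is the supremum of the rates for which $P_\Delta(n,R,p)\to0$. The \emph{strong capacity} $\Cs_\Delta(p)$ is the supremum of the rates for which $P_\Delta(n,R,p)\le e^{-cn}$ for some $c>0$ and all large $n$.

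\noindent{\bf Remark:} Our codes meet their error bounds for every message, even if Calvin is told the message. All our theorems therefore hold in that more demanding model as well.

\section{Related work and our results}

Jammers who observe only the past go back to Blackwell, Breiman and Thomasian \cite{BBT}, whose codes use shared randomness and whose jammer has no budget. For zero delay, the wait-and-push attack of \cite{LJD} was refined to \emph{babble-and-push} by Dey, Jaggi, Langberg and Sarwate \cite{DJLS13}, and Chen, Jaggi and Langberg \cite{CJL} gave matching codes. It is remarked in \cite{CJL} that the methods of \cite{DJLS10} extend from linear to polylogarithmic delay. Other zero-delay channels are studied in \cite{ZJLS}, and authentication against a jammer who sees past outputs in \cite{BPDK}. The monograph \cite{survey} surveys the area. The work closest to ours is the erasure theorem of \cite{DJLS16}.

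To state our results, define
\begin{equation}\label{eq:B}
\tau_\Delta=\frac12-\frac1{4\Delta},\qquad
B_\Delta(p)=\min\bigl\{\alpha(1-H(q)):\ \alpha,q\in[0,1],\ \alpha q+(1-\alpha)\tau_\Delta\le p\bigr\}.
\end{equation}
Since $\tau_1=1/4$, the function $B_1$ is the expression for $C_0$ given in \cite{DJLS13,CJL}.

\begin{theorem}[Converse]\label{thm:conv}
If $R>B_\Delta(p)$, there is a constant $c=c(\Delta,p,R)$ such that $P_\Delta(n,R,p)\ge(\log n)^{-c}$ for all large $n$.
\end{theorem}

\begin{theorem}[Strong capacity]\label{thm:strong}
For every $p$, $\Cs_1(p)=C_0(p)$.
\end{theorem}

\begin{theorem}[Weak capacity exceeds strong capacity]\label{thm:weak}
For every $p\in(p_0,1/4]$ there is $R_1>C_0(p)$ with the following property. For each $R\in(C_0(p),R_1]$ there is a constant $c$ such that, for all large $n$,
\[
(\log n)^{-c}\le P_1(n,R,p)\le(\log n)^{-1/4}.
\]
In particular, $\Cw_1(p)>\Cs_1(p)$.
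\end{theorem}

\begin{theorem}[Longer delays]\label{thm:delay}
For every $\Delta\ge1$, $\Cs_\Delta(p)>0$ if and only if $p<\tau_\Delta$.
\end{theorem}

The endpoint $p_0$ in Theorem~\ref{thm:weak} is sharp. Calvin can imitate a binary symmetric channel, so for $p\le p_0$ both capacities equal $1-H(p)$. By Theorem~\ref{thm:conv}, the value in Theorem~\ref{thm:strong} is unchanged if one asks only for polynomially small error. Theorem~\ref{thm:delay} shows that Theorem~\ref{thm:strong} is special to one bit of delay: two bits already move the threshold from $1/4$ to $3/8$.

\subsection{Outline of proof techniques}

As in \cite{DJLS13}, Calvin first adds noise and then draws a decoy from Bob's posterior. The new difficulty is to push without seeing the current bit. Suppose that, given the past, Alice's next bit has mean $a$ and the decoy's has mean $a'$, with $|a|>|a'|$. Flipping Alice's bit blindly with probability $(1-a'/a)/2$ makes the two look alike. We realize this operation for all decoys simultaneously by reading every bit off one Poisson process. Plotkin's argument then bounds the \emph{sum} of the costs of the two explanations of Bob's word.

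A bound on the sum is not enough, because the more predictable codeword pays the whole cost at each position. We need a pair for which the cost splits evenly. Koml\'os's pigeonhole principle \cite{Komlos}, applied to jamming in \cite{WBBJ}, finds such symmetric pairs over a fixed alphabet. Our alphabet consists of $O(\log n)$ scales of predictability, and we prove a version whose bound is polynomial in the alphabet size. Its proof uses the maximal inequality on trees familiar from online learning \cite{RST}.

The codes for Theorem~\ref{thm:strong} are essentially those of \cite{CJL}. We include a short analysis, both to exhibit the exponential error bound and because Theorem~\ref{thm:weak} builds on it.

For Theorem~\ref{thm:weak}, Alice makes an even split unlikely. She ends with a segment of faint bias, whose scale is a short hash of her message. If two explanations have different scales, one of them pays for the entire segment. The hash is shortened in stages, an idea from interactive authentication \cite{GN,NSS}. To stop Calvin from evening out the cost earlier in the block, Alice adds slight noise at message-dependent levels. Such noise levels were introduced in \cite{DJLS16}. That paper is also the model for the pairwise decoder in Theorem~\ref{thm:delay}.

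\section{Proof of Theorem~\ref{thm:conv}}

We begin with the combinatorial lemma. Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$, let $\chi:\Sigma\to\{\pm1\}$, and let $g:\Sigma^2\to[-1,1]$ satisfy $g(a,b)=-g(b,a)$. For $v,v'\in\Sigma^N$ put $g(v,v')=\sum_ig(v_i,v_i')$. Given $\e\in(0,1)$, call $v$ and $v'$ \emph{matched} if
\[
|g(v,v')|\le\e N\qquad\text{and}\qquad|\{i:\chi(v_i)\ne\chi(v_i')\}|\le(\tfrac12+\e)N.
\]

\begin{lemma}\label{lem:match}
There is $M\le|\Sigma|^{O(\e^{-3})}$, independent of $N$, such that every list of $M$ words in $\Sigma^N$ has two matched entries.
\end{lemma}

\begin{proof}
We may assume $N\ge1$. Let $d=\lfloor2\e^{-2}\ln|\Sigma|\rfloor+1$. We first show that among any $4^d$ entries some pair has $|g(v,v')|\le\e N$.

Suppose not. Then the sign of $g$ defines a tournament on the entries. In any tournament, at most $2r-1$ vertices have out-degree less than $r$, and likewise for in-degree. So a tournament on at least $4r$ vertices has a vertex with both degrees at least $r$. Choose such a vertex as a pivot, pass to its in-neighbors or to its out-neighbors, and repeat $d$ times. For each $b\in\{\pm1\}^d$ this yields pivots $z_1,\dots,z_d$, with $z_j$ depending only on $b_1,\dots,b_{j-1}$, and a word $v(b)$ such that $b_j\,g(v(b),z_j)>\e N$ for all $j$. For uniformly random $b$,
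\[
\e Nd<\E\sum_{j=1}^d b_j\,g(v(b),z_j)\le\sum_{i=1}^N\E\max_{a\in\Sigma}\sum_{j=1}^d b_j\,g(a,z_{j,i}).
\]
Each inner sum $S$ is the final value of a martingale with increments in $[-1,1]$, so $\E e^{tS}\le e^{t^2d/2}$. Each expected maximum is therefore at most $\min_{t>0}(t^{-1}\ln|\Sigma|+td/2)=\sqrt{2d\ln|\Sigma|}$. This gives $d<2\e^{-2}\ln|\Sigma|$, a contradiction.

Now put $s=\lceil1/\e\rceil+1$ and $M=4^{ds}$. Join two entries when $|g(v,v')|\le\e N$. This graph has no independent set of size $4^d$. The Ramsey number $R(k,s)$ is at most $\binom{k+s-2}{s-1}\le k^{s-1}$, so the graph has a clique of size $s$. In each coordinate, $\chi$ separates at most $s^2/4$ pairs of the clique. Some pair is thus separated in at most $Ns/(2(s-1))\le(\frac12+\e)N$ coordinates.
\end{proof}

Fix $R>B_\Delta(p)$ and a code of rate $R$ and large length $n$. Take a minimizer in (\ref{eq:B}) and move the point $(\alpha,\alpha q)$ slightly toward $(1,0)$. This gives constants $\alpha,q$ and $\delta,\e>0$ with
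\begin{equation}\label{eq:slack}
\alpha(1-H(q))+2\delta\le R,\qquad\alpha q+(1-\alpha)\tau_\Delta+5\e\le p.
\end{equation}
Let $m=\lceil1/\e\rceil+1$, $\kappa=1/(3m+3)$ and $\delta_j=3^{-j-1}\delta$. Write $\pi(u|\cdot)$ for the posterior probability of the message $u$. The first stage of the attack leaves Calvin knowing much more about the message than Bob.

\begin{claim}\label{cl:babble}
Suppose the code has error probability below $1/3$. Then there are $\ell\ge\alpha n$, $j\in\{0,\dots,m\}$, and a random pattern of flips on the first $\ell$ positions, independent of $(U,X)$, such that with probability at least $\kappa$ the pattern has at most $(\alpha q+\e)n$ flips and $U$ belongs to
\[
\Lambda(X^\ell,Y^\ell)=\{u:\ \pi(u|X^\ell)\ge2^{-\delta_jn},\ \ \pi(u|Y^\ell)\le2^{-3\delta_jn}\}.
\]
\end{claim}

\begin{proof}
Choose $\lceil\alpha n\rceil=\ell_0\le\ell_1\le\dots\le\ell_m=n$ with gaps at most $\e n$. Let $J$ be the least $j$ with $\pi(U|X^{\ell_j})\ge2^{-\delta_jn}$. Without jamming, the probability that Bob is correct and $J$ is undefined is at most $2^{-\delta_mn}$. So $J$ is defined with probability at least $1/2$, and some $j$ has $\Pr[J=j]\ge1/(2m+2)$. Put $\ell=\ell_j$.

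If $j\ge1$, Calvin flips each bit in $(\ell_{j-1},\ell_j]$ independently with probability $1/2$ and leaves the earlier bits alone. When $J=j$,
\[
\pi(U|Y^\ell)=\pi(U|X^{\ell_{j-1}})<2^{-3\delta_jn},
\]
as required.

If $j=0$, he flips each of the first $\ell$ bits independently with probability $q$. With probability $1-o(1)$ the pattern is \emph{typical}, meaning that it has at most $(\alpha q+\e)n$ flips and probability at most $2^{-\ell H(q)+\delta n/2}$. For each $y^\ell$, at most $2^{\delta n}$ messages have $\pi(u|y^\ell)>2^{-\delta n}$. So the probability that the pattern is typical and $\pi(U|Y^\ell)>2^{-\delta n}$ is at most
\[
2^\ell\cdot2^{\delta n}\cdot2^{-Rn}\cdot2^{-\ell H(q)+\delta n/2}=o(1),
\]
by (\ref{eq:slack}). Since $3\delta_0=\delta$, the claim follows.
\end{proof}

We may assume the hypothesis of the claim, and we fix this first stage.

\begin{claim}\label{cl:disjoint}
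Given $Y^\ell$, draw $X^\ell$ and $X'^\ell$ independently from the posterior law of the prefix. Then $\Lambda(X^\ell,Y^\ell)$ and $\Lambda(X'^\ell,Y^\ell)$ intersect with probability at most $2^{-\delta_jn}$.
\end{claim}

\begin{proof}
Condition on $X^\ell$ and $Y^\ell$. The first set has at most $2^{\delta_jn}$ elements. For each element $u$, the Markov chain $U-X^\ell-Y^\ell$ shows that $\pi(u|X'^\ell)$ has conditional mean $\pi(u|Y^\ell)\le2^{-3\delta_jn}$. By Markov's inequality, $u$ lies in the second set with probability at most $2^{-2\delta_jn}$.
\end{proof}

We turn to the second stage. Let $N=\lfloor(n-\ell)/\Delta\rfloor$, and call the positions $\ell+\Delta,\ell+2\Delta,\dots,\ell+N\Delta$ \emph{active}. The pair $(U,X)$ can be generated in the following order, each step conditional on all earlier ones. Draw $X^\ell$. For each active $i$ in turn, draw $X_i$ with mean $a_i=\E[X_i|X^{i-\Delta}]$, and then draw the $\Delta-1$ bits preceding it. Finally draw the leftover bits and $U$.

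Modify this source by replacing $a_i$ with $n^{-2}$ whenever $|a_i|<n^{-2}$. The law of $X^\ell$ is unchanged, and that of $(U,X)$ changes by at most $1/n$ in total variation. We attack the modified source, keeping the sets $\Lambda$ as defined above. We can now write
\[
a_i=s_ie^{-t_i},\qquad s_i\in\{\pm1\},\quad0\le t_i\le2\ln n,
\]
and we call $k_i=\lfloor t_i/\e\rfloor$ the \emph{scale} at $i$.

For each active $i$, let $\xi_i(t)$ be an independent process that starts at $+1$ and changes sign at the points of a Poisson process of rate $1/2$. Then $\E\xi_i(t)=e^{-t}$. For $t\le t'$, the product $\xi_i(t)\xi_i(t')$ is independent of $\xi_i(t)$.

Let $\Omega$ consist of $Y^\ell$ and all the $\xi_i$. Given $\Omega$, a \emph{run} is a pair $(U,X)$ generated in the order above, with $X^\ell$ drawn from its posterior given $Y^\ell$, and with
\[
X_i=s_i\,\xi_i(t_i)\qquad\text{at each active }i.
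\]
All other steps use fresh coins. Since $\xi_i$ is independent of everything generated earlier, a run together with $Y^\ell$ has the law of the modified source together with the first-stage output.

Take two runs $(U,X)$ and $(U',X')$, independent given $\Omega$, and mark the quantities of the second with primes. Extend $Y^\ell$ to a word $Y$ as follows. At inactive positions after $\ell$, use independent uniform bits. At active positions put
\[
Y_i=\zeta_i\,\xi_i(\max\{t_i,t_i'\}),
\]
where $\zeta_i=s_i$ if $k_i>k_i'$, and $\zeta_i=s_i'$ if $k_i<k_i'$. If $k_i=k_i'$, a fresh fair coin chooses between $s_i$ and $s_i'$.

\begin{claim}\label{cl:sim}
If the power constraint is ignored, Calvin has a strategy with delay $\Delta$ under which message, codeword and output have the law of $(U,X,Y)$. He has another under which they have the law of $(U',X',Y)$.
\end{claim}

\begin{proof}
By symmetry it suffices to treat the first run. Fix an active $i$ and condition on $\cH_i=(X^{i-\Delta},X'^{\,i-\Delta},Y^{i-\Delta})$, which determines $s_i,t_i,s_i',t_i'$. The bits of $X$ in the block $(i-\Delta,i]$ are a function of $\xi_i(t_i)$ and the coins of the first run, and they have the source's law given $X^{i-\Delta}$. The multiplier
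\[
X_iY_i=s_i\zeta_i\,\xi_i(t_i)\,\xi_i(\max\{t_i,t_i'\})
\]
is independent of those bits. The other multipliers in the block are uniform and independent of all these variables.

Calvin therefore proceeds as follows. He performs the first stage and, once he has seen $X^\ell$, draws $X'^\ell$ from the posterior given $Y^\ell$. At inactive positions he uses uniform multipliers, which needs no observation. When an active position $i$ arrives, he has seen $X^{i-\Delta}$. He draws the decoy's bits in the preceding block, if there is one, from their conditional law given $\cH_{i-\Delta}$ and the bits of $X$ and $Y$ in that block. He now knows $\cH_i$, and he draws $E_i$ from the conditional law of $X_iY_i$ given $\cH_i$.

Calvin's coins are independent of the source. So, given $\cH_i$, Alice's block has the source's law and is independent of the block's multipliers, exactly as in the two-run experiment. By induction over the blocks, the joint laws agree. In both experiments the leftover bits and $U$ are generated from the earlier bits of $X$ alone.
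\end{proof}

\begin{claim}\label{cl:good}
With probability at least $(\log n)^{-O(1)}$, we have $U\ne U'$ and both $X$ and $X'$ are within Hamming distance $pn$ of $Y$.
\end{claim}

\begin{proof}
Call a run \emph{good} if it satisfies the event of Claim~\ref{cl:babble}. This has probability at least $\kappa-1/n\ge\kappa/2$. Associate with a run the word $v=((k_i,X_i))_{i\text{ active}}$, over an alphabet of size $O(\log n)$. Apply Lemma~\ref{lem:match} with
\[
\chi(k,x)=x,\qquad g((k,x),(k',x'))=\sgn(k'-k)\,\mathbf 1[x\ne x'].
\]
It gives $M=(\log n)^{O(1)}$.

Given $\Omega$, any $M$ independent runs conditioned to be good contain a matched pair. By the union bound, two such runs are matched with probability at least $M^{-2}$. Our two runs are therefore good and matched with probability at least
\[
M^{-2}\,\E\bigl[\Pr[\text{good}\mid\Omega]^2\bigr]\ge\frac{\kappa^2}{4M^2}.
\]
By Claim~\ref{cl:disjoint}, the probability that both are good and $U=U'$ is exponentially small.

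It remains to count flips. At an active position with $k_i\ne k_i'$, the bit $Y_i$ is that of the run with the larger scale. When $k_i=k_i'$, it is the bit of the run chosen by the coin, unless $\xi_i(t_i)\ne\xi_i(t_i')$. Given $\cH_i$, that exception has probability at most $\e/2$. The coins and the inactive output bits are independent of both runs.

Let $d$ be the number of active positions with $X_i\ne X_i'$. By the Azuma--Hoeffding inequality, outside an event of exponentially small probability, each of $X,X'$ differs from $Y$ after position $\ell$ in at most
\[
\frac d2+\frac{|g(v,v')|}2+\frac{n-\ell-N}2+2\e n
\]
places. For matched runs this is at most
\[
\frac{n-\ell}2-\frac N4+3\e n\le\tau_\Delta(n-\ell)+3\e n+1.
\]
A good run has at most $(\alpha q+\e)n$ further differences in the prefix. By (\ref{eq:slack}), the total is at most $pn$.
\end{proof}

Let each strategy of Claim~\ref{cl:sim} stop flipping when its budget is exhausted. On the event of Claim~\ref{cl:good} neither is affected, and Bob's answer on $Y$ is wrong for at least one of $U,U'$. So one of the two strategies causes an error with probability $(\log n)^{-O(1)}$. Returning to the original source changes this by at most $1/n$. All constants depend only on $\Delta,p,R$. \hfill$\blacksquare$

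\section{Proof of Theorem~\ref{thm:strong}}\label{sec:strong}

Theorem~\ref{thm:conv} gives $\Cs_1(p)\le B_1(p)=C_0(p)$. For the reverse inequality we use a random codebook, described in enough generality to serve in the next section as well.

Split $[n]$ into a fixed number of consecutive segments $T_k$ of lengths $\mu_kn$, with constants $\mu_k>0$. We ignore divisibility, since Bob can discard $O(1)$ positions. Segment $k$ has an alphabet $\cA_k$ of at most $2K$ letters, where $K$ is a constant. From here on, $I(a;v)$ for sequences $a,v$ is the mutual information of their joint type, and $y_k$ or $v_k$ with a segment index denotes restriction to $T_k$.

\begin{lemma}\label{lem:code}
For all $R,\eta>0$ there are constants $\delta>0$ and $L$ such that the following holds for large $n$. Give each segment a set of at most $2^{\delta n}$ \emph{seeds}. Then there are words $a_k(u,r)\in\cA_k^{T_k}$, one for each message $u$ and seed $r$, each using all letters equally often, with these properties.
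\begin{itemize}
\item[(P1)] For every $j$ and every sequence $v$ over $4K$ letters, at most $L$ messages $u$ have seeds $r_1,\dots,r_j$ with $\sum_{k\le j}\mu_kI(a_k(u,r_k);v_k)>R+\eta$.
\item[(P2)] For every $k$ and $u\ne u'$, at most $L$ seeds $r$ are \emph{exceptional}. This means that for some $r'$ the joint type of $a_k(u,r)$ and $a_k(u',r')$ is more than $\eta$ from uniform in $\ell_1$ distance.
\item[(P3)] If $\cA_k=\{\pm1\}$, then for every $u$ and $y$, at most $L$ seeds $r$ put $a_k(u,r)$ within relative distance $3/8$ of $y_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose the words independently and uniformly from the uniform type class. Against a fixed sequence, such a word produces a given joint type of mutual information $I$ with probability at most $\poly(n)2^{-|T_k|I}$ \cite{CK}.

Each property has $2^{O(n)}$ instances. Each instance counts independent events, indexed by messages in (P1) and by seeds in (P2) and (P3). In (P2) we first fix the words of $u'$. For small $\delta$, the type estimate shows that the probabilities of these events sum to at most $2^{-cn}$, for a constant $c>0$. The probability that $L$ of them occur is then at most $2^{-cLn}$. For large $L$, a union bound over all instances completes the proof.
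\end{proof}

We also use the following form of Fano's inequality. If the signs of a word $a$ are balanced and differ from $y$ in a fraction $q$ of the positions, then
\begin{equation}\label{eq:fano}
I(a;y)\ge1-H(q).
\end{equation}

Let $0<R<C_0(p)$. Use $m$ equal segments, called \emph{chunks}, each with alphabet $\{\pm1\}$ and $\lfloor2^{\delta n}\rfloor$ seeds. A \emph{hypothesis} $z=(u,r_1,\dots,r_m)$ determines the words $a_k(z)=a_k(u,r_k)$. Alice draws her seeds independently and uniformly and transmits these words. Given the received word $y$, define
\begin{equation}\label{eq:time}
j(z)=\min\Bigl\{j\le m:\ \sum_{k\le j}\mu_kI(a_k(z);y_k)>R+\eta\Bigr\},
\end{equation}
with $j(z)=\infty$ if there is no such $j$. Let $V_j$ be the set of messages of hypotheses with $j(z)\le j$. It depends only on the first $j$ chunks of $y$, and $|V_j|\le L$ by (P1). Among the hypotheses within distance $pn$ of $y$, Bob selects one with least $j(z)$.

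Let $z$ be the true hypothesis and $u$ its message. Since $R<1-H(p)$, inequality (\ref{eq:fano}) and the concavity of $H$ give $j(z)\le m$ for small $\eta$. Let $G$ be the event that, for every $k$, Alice's seed in segment $k$ is not exceptional for any pair $(u,u')$ with $u'\in V_{k-1}\setminus\{u\}$. That seed is independent of $V_{k-1}$, so $G$ fails with probability $O(2^{-\delta n})$.

Suppose that $G$ holds and that Bob selects $z'$ with message $u'\ne u$. Put $j=j(z')\le j(z)$ and $\alpha=\sum_{k<j}\mu_k$. Let $q$ be the average of the relative distances from $y$ to $z$ and to $z'$ on the first $j-1$ chunks, with $q=0$ if $j=1$. By (\ref{eq:fano}), (\ref{eq:time}) and concavity,
\begin{equation}\label{eq:z1}
\alpha(1-H(q))\le R+\eta.
\end{equation}
For $k>j$ we have $u'\in V_{k-1}$. So the two words differ in at least a fraction $\frac12-\eta$ of chunk $k$, and their average relative distance from $y$ there is at least $\frac14-\eta$. Hence
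\begin{equation}\label{eq:z2}
\alpha q+(1-\alpha)/4\le p+\eta+1/m.
\end{equation}
Since $R<B_1(p)$, compactness shows that (\ref{eq:z1}) and (\ref{eq:z2}) are incompatible when $\eta$ and $1/m$ are small. So Bob is correct whenever $G$ holds. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:weak}}

The lower bound is Theorem~\ref{thm:conv}. For the upper bound it suffices to treat one rate $R=R_1>C_0(p)$, since our error bound will hold for every message.

Write $C=C_0(p)$ and $\nu=1/\log\frac{1-p_0}{p_0}\approx0.284$. Differentiating, and using $p_0(1-p_0)^3=1/16$, we obtain
\begin{equation}\label{eq:tangent}
q+\nu(1-H(q))\ge\tfrac14\qquad(0\le q\le1),
\end{equation}
with equality only at $q=p_0$. Every feasible pair for $B_1(p)$ therefore satisfies $p+\nu\alpha(1-H(q))\ge1/4$. Equality holds exactly when the constraint is tight and either $\alpha=0$ or $q=p_0$. For $p\in(p_0,1/4]$ it follows that
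\begin{equation}\label{eq:line}
p+\nu C=\tfrac14,\qquad C<1-H(p),
\end{equation}
and that every minimizer has $\alpha=\alpha^*:=(\frac14-p)/(\frac14-p_0)$.

For an integer $K\ge2$ and $0<\gamma\le1/2$, the \emph{graded alphabet} is
\[
\Bigl\{\pm\Bigl(1-\frac{\gamma i}{K-1}\Bigr):\ i=0,\dots,K-1\Bigr\}.
\]
A letter will be the mean of the bit that Alice sends. The next lemma says that an output which is cheap for two independent explanations must reveal information about the true one.

\begin{lemma}\label{lem:graded}
Let $A,A'$ be independent and uniform on the graded alphabet, and let $Y\in\{\pm1\}$ satisfy $|\E[Y|A,A']|\le|A|$. If $\gamma$ is small enough in terms of $K$, then
\[
\E\frac{1-Y/A}2+\E\frac{1-Y/A'}2+\nu I(A;Y|A')\ge\frac12+\frac{\gamma}{256K}.
\]
\end{lemma}

\begin{proof}
Condition on $A'=a'$. Negating all three variables if necessary, assume $a'>0$. Put $b=\E[Y|A]$ and $I=I(A;Y)$. Put $d=1/|A|-1$ and $d'=1/a'-1$, both of which lie in $[0,2\gamma]$. Let $\E_+$ and $\E_-$ denote expectation given $A>0$ and given $A<0$, and set
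\[
Q=\E_+[A-b]+2\nu I.
\]
Note that $A-b\ge0$ when $A>0$, and that $I\le2Q$.

We first show that $Q\ge\gamma/(64K)$. We may assume $Q\le\gamma/(4K)$. Let $e_1$ and $e_2$ be the probabilities of $Y=-1$ given $A=1$ and given $A=1-\gamma$. Then $e_1\le KQ/2\le\gamma/8$, whereas $e_2\ge\gamma/2$. The binary divergence satisfies $D(e\|\bar e)\ge(\sqrt e-\sqrt{\bar e})^2$. With $\bar e=\Pr[Y=-1]$ we get
\[
2Q\ge I\ge\frac{D(e_1\|\bar e)+D(e_2\|\bar e)}{2K}\ge\frac{(\sqrt{e_2}-\sqrt{e_1})^2}{4K}\ge\frac\gamma{32K}.
\]

Next, $b/a'\le b+d'$, and
\[
b+\frac bA\le\begin{cases}
1+A-2(A-b)\le2-d+4\gamma^2-2(A-b),&A>0,\\
-d+2\gamma(1-b),&A<0.
\end{cases}
\]
Pinsker's inequality gives $I\ge I(\sgn A;Y)\ge(\E_+b-\E_-b)^2/8$. Hence
\[
\E_-[1-b]\le\E_+[1-b]+4\sqrt Q\le\gamma+Q+4\sqrt Q.
\]
Combining these bounds,
\[
\E\Bigl[\frac YA+\frac Y{a'}\Bigr]-2\nu I\le1+(d'-\E d)-Q+3\gamma^2+\gamma Q+4\gamma\sqrt Q.
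\]
Since $Q\ge\gamma/(64K)$, the last three terms sum to at most $(192K\gamma+\gamma+32\sqrt{K\gamma})Q$, which is at most $Q/2$ for small $\gamma$. The right side is then at most $1+(d'-\E d)-\gamma/(128K)$. Averaging over $a'$ removes the term $d'-\E d$ and proves the lemma.
\end{proof}

\noindent{\bf Parameters.} We choose constants in the following order.
\begin{enumerate}
\item Choose $f\in(0,1/10)$ and $\sigma>0$ with
\begin{equation}\label{eq:room}
\frac{p+\sigma}{1-10f}<\frac12,\qquad(1-10f)\Bigl(1-H\Bigl(\frac{p+\sigma}{1-10f}\Bigr)\Bigr)>C+\sigma.
\end{equation}
This is possible by (\ref{eq:line}). Put $K=\lceil1/f\rceil$.
\item By compactness, decrease $\sigma$ until, for all $\alpha,q\in[0,1]$,
\begin{equation}\label{eq:stable}
\alpha q+\frac{1-\alpha}4\le p+\sigma\ \text{ and }\ \alpha(1-H(q))\le C+\sigma
\quad\Longrightarrow\quad|\alpha-\alpha^*|<f.
\end{equation}
\item Choose $\gamma\le\sigma/2$ small enough for Lemma~\ref{lem:graded}. Put $\theta=\gamma/(1024K)$ and $R=C+\theta f$.
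\item Take $\eta$ and $1/m$ sufficiently small. In particular $R+\eta\le C+\sigma$.
\end{enumerate}
The constants in the terms $O(\eta)$ and $O(1/m)$ below depend only on the first three steps.

\medskip
\noindent{\bf Encoder.} The first $(1-10f)n$ positions form $m$ equal chunks. A chunk is \emph{plain}, with alphabet $\{\pm1\}$, if fewer than $(\alpha^*+f)n$ positions precede it. Otherwise it is \emph{graded} and uses the graded alphabet. The chunks are followed by two \emph{tag segments} $T_{m+1},T_{m+2}$ of length $fn$ each, and by the \emph{beacon} $T_{m+3}$ of length $8fn$. These three segments have alphabet $\{\pm1\}$.

Let $\mathbb F_1,\mathbb F_2,\mathbb F_3$ be fields of characteristic two whose sizes are within a factor two of $n^2$, $(\log n)^2$ and $(\log n)^{1/3}$, respectively. Let $h(w,\rho)$ be the value at $\rho$ of the polynomial whose coefficients are the binary digits of $w$. Alice draws $\rho_s\in\mathbb F_s$ independently and uniformly, and sets
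\[
w_0=u,\qquad w_s=(\rho_s,h(w_{s-1},\rho_s))\quad(s=1,2,3).
\]
The strings $w_0,w_1,w_2$ have fixed lengths $O(n)$, $O(\log n)$ and $O(\log\log n)$. So at each stage two given distinct strings have equal hashes with probability at most
\[
\e_n=O\bigl((\log\log n)/(\log n)^{1/3}\bigr).
\]
Identify the $O((\log n)^{2/3})$ possible values of $w_3$ with $1,2,\dots$, and put $\beta=2^{-w_3}$. Then $1/\beta=n^{o(1)}$.

Alice also draws $r_1,\dots,r_{m+3}\in[n]$ independently and uniformly. She uses the codebook of Lemma~\ref{lem:code}, with seed $(r_{m+s},w_s)$ in the tag segment $T_{m+s}$ for $s=1,2$, and with seed $r_k$ in every other segment $T_k$. A hypothesis $z$ now consists of $u$, all the $r_k$ and all the $\rho_s$. Each message has $\poly(n)$ hypotheses.

Let $\bar x(z)$ be the concatenation of the words $a_k(z)$, with the beacon word multiplied by $\beta$. Alice transmits independent bits with $\E X_i=\bar x_i(z)$. We regard $r_k$ as drawn at the start of $T_k$, and $\rho_s$ at the start of $T_{m+s}$.

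\medskip
\noindent{\bf Decoder.} Define $j(z)$ and $V_j$ as in Section~\ref{sec:strong}. For $j\le m$, let $W_j$ be the set of messages of hypotheses $z$ such that
\[
\sum_{k\le j}\mu_kI\bigl(a_k(z);y_k,a_k(z')\bigr)>R+\eta
\]
for some hypothesis $z'$ whose message is in $V_j$. Put $V_0=W_0=\emptyset$, and for $j>m$ put $V_j=V_m$ and $W_j=W_m$. These sets increase with $j$, depend only on the first $j$ segments of $y$, and satisfy $V_j\subseteq W_j$. By (P1), $|V_j|\le L$ and $|W_j|\le\poly(n)$.

Let $\cL_0=V_m$. For $s=1,2$, let $\cL_s$ be the set of strings $w$ such that $a_{m+s}(u',(r,w))$ is within relative distance $3/8$ of $y_{m+s}$ for some $u'\in V_m$ and some $r$. By (P3), $|\cL_s|\le L^2$.

The \emph{cost} of $z$ on segment $k$ is
\[
c_k(z)=\frac1{|T_k|}\sum_{i\in T_k}\frac{1-Y_i/\bar x_i(z)}2,
\]
where $Y_i$ is the $i$th received bit. On a plain chunk or a tag segment, this is the relative Hamming distance. Call $z$ \emph{plausible} if it passes three tests.
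\begin{itemize}
\item[(T1)] $j(z)\le m$ and $\sum_k\mu_kc_k(z)\le p+\eta$.
\item[(T2)] For every $k$ and every $z'$ with message in $W_{k-1}$, partition $T_k$ according to the value of $(\bar x_i(z),\bar x_i(z'))$. Every class $S$ satisfies $\bigl|\sum_{i\in S}Y_i/\bar x_i(z)\bigr|\le|S|+\eta|T_k|$.
\item[(T3)] For $s=1,2,3$, no $w\in\cL_{s-1}\setminus\{w_{s-1}\}$ has $h(w,\rho_s)=h(w_{s-1},\rho_s)$, where $w_{s-1}$ and $\rho_s$ are those of $z$.
\end{itemize}
Bob outputs the message of a plausible hypothesis with least $j(z)$. Let $G$ be the event of Section~\ref{sec:strong}, now taken over all $m+3$ segments.

\begin{claim}\label{cl:true}
With probability $1-O(\e_n)$, the event $G$ holds and the true hypothesis is plausible.
\end{claim}

\begin{proof}
In each segment, at most $L^2$ values of the fresh variable $r_k$ violate $G$. So $G$ fails with probability $O(1/n)$. The list $\cL_{s-1}$ and the string $w_{s-1}$ are fixed before $\rho_s$ is drawn, so (T3) fails with probability $O(\e_n)$.

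Because of the delay, $E_i$ is chosen before $X_i$ is drawn. Hence the variables
\[
Y_i/\bar x_i-E_i=E_i(X_i/\bar x_i-1)
\]
are martingale differences, of magnitude at most $n^{o(1)}$. The classes in (T2) are determined at the start of their segment, and there are $\poly(n)$ of them. The Azuma--Hoeffding inequality gives (T2) and the cost bound in (T1), except with probability $\exp(-n^{1-o(1)})$.

Finally, except with exponentially small probability, $X_i\ne\sgn\bar x_i$ in at most $\gamma n$ positions of the chunks. On the chunks, $y$ then differs from $\sgn\bar x$ in at most $(p+\sigma)n$ positions. By (\ref{eq:fano}), concavity and (\ref{eq:room}), we have $j(z)\le m$.
\end{proof}

From now on assume the event of Claim~\ref{cl:true}. Let $z$ be the true hypothesis, with message $u$. Suppose for contradiction that a plausible $z'$ has message $u'\ne u$ and $j:=j(z')\le j(z)$. We mark the quantities of $z'$ with primes.

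Let $j^*$ be the least $k\ge j$ with $u\in W_k$, so that $j^*\le j(z)\le m$. For $k>j$ we have $u'\in V_{k-1}$. Thus $a_k$ and $a_k'$ have joint type within $\eta$ of uniform, and $z$ passes (T2) against $z'$ on $T_k$. For $k>j^*$, $z'$ also passes (T2) against $z$.

\begin{claim}\label{cl:segment}
Let $\lambda,\lambda'\ge0$ with $\lambda+\lambda'=1$. Suppose that $k>j^*$, or that $k>j$ and $T_k$ is a plain chunk. Then
\[
\lambda c_k+\lambda'c_k'\ge\frac12-\frac12\,\E\Bigl[\min\{|A|,|A'|\}\max\Bigl\{\frac\lambda{|A|},\frac{\lambda'}{|A'|}\Bigr\}\Bigr]-O(\eta),
\]
where $A$ and $A'$ are independent and uniform over the values of $\bar x$ and $\bar x'$ on $T_k$. In particular, $\lambda c_k+\lambda'c_k'\ge\frac12\min\{\lambda,\lambda'\}-O(\eta)$.
\end{claim}

\begin{proof}
Let $S$ be the class on which $(\bar x_i,\bar x_i')=(a,a')$. The two tests (T2) give
\[
\Bigl|\sum_{i\in S}Y_i\Bigr|\le\min\{|a|,|a'|\}\,(|S|+\eta|T_k|).
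\]
On a plain chunk this holds trivially. Therefore
\[
1-2(\lambda c_k+\lambda'c_k')\le\sum_{(a,a')}\min\{|a|,|a'|\}\Bigl|\frac\lambda a+\frac{\lambda'}{a'}\Bigr|\Bigl(\frac{|S|}{|T_k|}+\eta\Bigr).
\]
The product of the first two factors is at most $1$, so we may replace the last factor by the uniform probability at a total cost of $O(\eta)$. Averaging over signs, using $\frac12(|s+t|+|s-t|)=\max\{|s|,|t|\}$, gives the bound. The expectation in the claim is at most $\max\{\lambda,\lambda'\}$, which gives the last assertion.
\end{proof}

\begin{claim}\label{cl:where}
The chunks $k<j$ are plain, and the plain chunks with $k>j$ have total length at most $2fn$.
\end{claim}

\begin{proof}
Define $\alpha$ and $q$ as in Section~\ref{sec:strong}, measuring distances from the signs of the words. Then (\ref{eq:z1}) holds. On every chunk, cost and relative distance differ by at most $\gamma$. On the last three segments, Claim~\ref{cl:segment} gives $\frac12(c_k+c_k')\ge\frac14-O(\eta)$. The argument for (\ref{eq:z2}), with (T1) in place of the distance bound, now yields
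\[
\alpha q+(1-\alpha)/4\le p+\gamma+O(\eta+1/m)\le p+\sigma.
\]
By (\ref{eq:stable}), $|\alpha-\alpha^*|<f$. Both assertions follow.
\end{proof}

\begin{claim}\label{cl:tail}
The weights $\frac{1+\theta}2$ and $\frac{1-\theta}2$ can be assigned to $\lambda$ and $\lambda'$, in some order, so that
\[
\sum_{k>m}\mu_k(\lambda c_k+\lambda'c_k')\ge\frac{10f+6\theta f}4-O(\eta).
\]
\end{claim}

\begin{proof}
With either assignment, Claim~\ref{cl:segment} shows that each of the three segments has weighted cost at least $(1-\theta)/4-O(\eta)$.

Suppose $w_3\ne w_3'$. Then $\beta$ and $\beta'$ differ by a factor of at least two. Give the larger weight to the hypothesis with the larger $\beta$. On the beacon, the expectation in Claim~\ref{cl:segment} then equals $(1-\theta)/2$, so the weighted cost is at least $(1+\theta)/4-O(\eta)$. The total is at least $(8f(1+\theta)+2f(1-\theta))/4-O(\eta)$, as required.

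Suppose $w_3=w_3'$, and let $s\ge1$ be least with $w_s=w_s'$. The distinct strings $w_{s-1}$ and $w_{s-1}'$ have equal hashes under $\rho_s=\rho_s'$. Since both hypotheses pass (T3), neither string is in $\cL_{s-1}$. As $u,u'\in V_m=\cL_0$, it follows that $s\ge2$ and that both costs on the tag segment $T_{m+s-1}$ exceed $3/8$. The total is at least $3f/8+9f(1-\theta)/4-O(\eta)$, which suffices because $\theta\le1/30$.
\end{proof}

Fix these weights. We now account for cost and information together. Define
\[
J_k=\begin{cases}I(a_k;y_k),&k<j,\\ I(a_k;y_k,a_k'),&j<k<j^*,\\0,&\text{otherwise},\end{cases}
\qquad
J_k'=\begin{cases}I(a_k';y_k),&k<j,\\0,&\text{otherwise},\end{cases}
\]
and
\[
F_k=\lambda(c_k+\nu J_k)+\lambda'(c_k'+\nu J_k').
\]
By the definition of $j$, we have $\sum_k\mu_kJ_k'\le R+\eta$. The same bound holds for $\sum_k\mu_kJ_k$. If $j^*\le j+1$, this follows from $j\le j(z)$. Otherwise it follows from $u'\in V_{j^*-1}$ and $u\notin W_{j^*-1}$, since $I(a_k;y_k)\le I(a_k;y_k,a_k')$. By (T1) and (\ref{eq:line}),
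\begin{equation}\label{eq:upper}
\sum_k\mu_kF_k\le p+\nu R+O(\eta)=\tfrac14+\nu\theta f+O(\eta).
\end{equation}

For a lower bound we go through the chunks.
\begin{enumerate}
\item The at most two chunks $j$ and $j^*$ have $F_k\ge-1/2$.
\item If $k<j$, the chunk is plain, so (\ref{eq:fano}) and (\ref{eq:tangent}) give $F_k\ge1/4$.
\item If $k>j$ and the chunk is plain, Claim~\ref{cl:segment} gives $F_k\ge(1-\theta)/4-O(\eta)$. These chunks have total length at most $2fn$.
\item If $k>j^*$ and the chunk is graded, we use Claim~\ref{cl:segment} again. Distinct graded magnitudes have ratio at least $1+\gamma/K\ge(1+\theta)/(1-\theta)$. So the quantity inside the expectation is $\lambda$ when $|A|<|A'|$, is $\lambda'$ when $|A|>|A'|$, and is $(1+\theta)/2$ when $|A|=|A'|$. Its mean is $\frac12+\frac\theta{2K}$. Hence $F_k\ge\frac14-\frac{\theta f}4-O(\eta)$.
\item If $j<k<j^*$ and the chunk is graded, we use Lemma~\ref{lem:graded}. As $\eta\to0$, every limit of possible joint types of $(a_k,a_k',y_k)$ satisfies its hypotheses, by $G$ and by (T2) for $z$. In such a limit $I(A;Y,A')=I(A;Y|A')$, so
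\[
\tfrac12(c_k+\nu J_k+c_k')\ge\tfrac14+\tfrac\gamma{512K}=\tfrac14+2\theta.
\]
Costs lie in $[-\frac12,\frac32]$ and $\nu J_k\le1$, so changing the weights from $\frac12$ to $\lambda,\lambda'$ loses at most $3\theta/2$. By compactness and continuity, $F_k\ge1/4$ for small $\eta$.
\end{enumerate}
Adding Claim~\ref{cl:tail}, we obtain
\[
\sum_k\mu_kF_k\ge\frac14+\frac\theta4(6f-2f-f)-O(\eta+1/m)=\frac14+\frac34\theta f-O(\eta+1/m).
\]
Since $\nu<3/4$, this contradicts (\ref{eq:upper}) when $\eta$ and $1/m$ are small. So Bob is correct on the event of Claim~\ref{cl:true}. His error probability is $O(\e_n)$, which is below $(\log n)^{-1/4}$ for large $n$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:delay}}

If $p\ge\tau_\Delta$, then $B_\Delta(p)=0$, and Theorem~\ref{thm:conv} gives $\Cs_\Delta(p)=0$.

Let $p<\tau_\Delta$. Choose $\eta\in(0,1)$ and an integer $K$ with $2^\Delta\eta+2/K<\tau_\Delta-p$. Split the transmission into $N=\lfloor n/\Delta\rfloor$ blocks of $\Delta$ bits. Calvin's multipliers $e\in\{\pm1\}^\Delta$ for a block are determined by his coins and the earlier blocks.

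For $S\subseteq[\Delta]$ write $x_S=\prod_{i\in S}x_i$. For $k\in[K]$ put $s_k=2^{-\Delta}\eta^k$ and $t_k=2^{-\Delta}\eta^{K-k}$, and define a distribution on blocks by
\[
Q_k(x)=2^{-\Delta}\Bigl(1+s_k\sum_ix_i+t_k\sum_{|S|\ge2}x_S\Bigr).
\]
If Alice's block has law $Q_k$, then given $e$ the output block $y$ satisfies $\E y_i=s_ke_i$, and $\E y_S=t_ke_S$ for $|S|\ge2$. For $k<k'$ define
\[
\Psi_{k,k'}(y)=\frac1{s_k}\sum_iy_i-\frac1{t_{k'}}\sum_{|S|\ge2}(-1)^{|S|}y_S-\frac12.
\]
Put $\Psi_{k',k}=-\Psi_{k,k'}$ and $\Psi_{k,k}=0$.

\begin{claim}\label{cl:score}
If Alice's block has law $Q_k$ and $k'\ne k$, then $\E\Psi_{k,k'}(y)\ge\sum_ie_i-\frac12-2^\Delta\eta$ for every $e$.
\end{claim}

\begin{proof}
If $k<k'$, this follows from $t_k/t_{k'}\le\eta$. If $k>k'$, then $s_k/s_{k'}\le\eta$, and so
\[
\E\Psi_{k,k'}(y)\ge\sum_{|S|\ge2}(-1)^{|S|}e_S+\frac12-\Delta\eta
=\prod_i(1-e_i)+\sum_ie_i-\frac12-\Delta\eta.
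\]
The product is nonnegative.
\end{proof}

By the Gilbert--Varshamov bound, for all small $R>0$ we can assign to the messages words $k(u)\in[K]^N$, any two of which agree in at most $2N/K$ places. To send $u$, Alice draws block $b$ from $Q_{k_b(u)}$, independently for each $b$. Bob computes
\[
Z(u,u')=\sum_{b=1}^N\Psi_{k_b(u),k_b(u')}(y^{(b)}),
\]
where $y^{(b)}$ is the $b$th received block. He outputs a message $u$ with $Z(u,u')>0$ for all $u'\ne u$. By antisymmetry there is at most one such message.

Suppose $u$ is sent. On a block where the two words agree, the bound of Claim~\ref{cl:score} fails by at most $\Delta$. By the power constraint, the conditional means of the terms of $Z(u,u')$ therefore sum to at least
\[
N\Delta-2pn-\frac N2-2^\Delta\eta N-\frac{2N\Delta}K\ge(\tau_\Delta-p)n
\]
for large $n$. The terms are bounded by a constant that does not depend on $R$. By the Azuma--Hoeffding inequality, $\Pr[Z(u,u')\le0]\le2^{-cn}$ with $c>0$ independent of $R$. For small $R<c$, a union bound over $u'$ leaves an exponentially small error probability. \hfill$\blacksquare$

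\section{Conclusions}

Hiding the current bit from a bit-flipping jammer leaves the strong capacity at $C_0(p)$. For $p\in(p_0,1/4]$ it does raise the weak capacity, and on an interval of rates above $C_0(p)$ the best error probability decays as a power of $\log n$. Thus the two capacities defined in \cite{LJD}, which agree on the causal channel, separate under the smallest possible delay.

We have not determined $\Cw_1(p)$. The gain $R_1-C_0(p)$ given by our proof is very small, and the two exponents in Theorem~\ref{thm:weak} do not match. For $\Delta\ge2$ we have found where the strong capacity vanishes and bounded it by $B_\Delta(p)$, but have not determined its value in general. Finally, our codes rest on existence arguments and exhaustive decoding, and we do not know whether the separation can be achieved efficiently.

\end{document}
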